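# A Two-Thirds Power Correction to the Total Variation Bound on the Energy of Bilinear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bilinear Schrödinger equation on a closed manifold, with a bounded potential and a $C^2$ coupling term of range $[-1,1]$ whose global extrema are non-degenerate. By Kato's estimate, a control of total variation $L$, end jumps included, adds at most $L$ to the energy. We prove that, from a fixed initial state in $H^2$ and for large $L$, the final energy is at most $L-cL^{2/3}$, whatever the amplitude and duration of the control. The exponent $2/3$ is optimal. For the planar rotor on odd functions, with free final time and $k$ large, the least total variation of an approximate transfer from level $j<k$ to level $k$ is $k^2-j^2+\Theta\big((k^4-j^4)^{1/3}\big)$.

## I. INTRODUCTION

### A. Control of quantum systems

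A particle on a Riemannian manifold $\Omega$, driven by a field of intensity $u(t)$, obeys

$$
\mathrm i\,\partial_t\psi=(H+u(t)W)\psi,\qquad H=-\Delta+V. \tag{1}
$$

Spectral conditions for the approximate controllability of (1) are given in [5], [6], and periodic controls realizing transitions between eigenstates are studied in [7]. We ask how much total variation a control needs in order to produce a given energy.

### B. Energy and total variation

When $W$ is bounded, Kato's theory [2] bounds the growth of the energy linearly in the total variation of $u$; see [3], [4] for the bilinear setting. Boussaïd, Caponigro and Chambrion [1] showed that linear growth does occur for the planar rotor. In the conventions below, their arguments place the cost of reaching the $N$-th level from the first between $N^2-1$ and $4N^2$. They also raised the problem of optimal control with total variation as the cost.

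We show that this cost is $N^2+\Theta(N^{4/3})$, and that the second term reflects an obstruction present in every dimension.

The exponent has a heuristic explanation. To gain energy at the full rate, the particle must sit at an extremum of $W$ whenever $u$ changes. If it sits within distance $r$, the total loss is about $Lr^2$. At energy $L$, such a localization requires an energy spread $\sqrt L/r$, and creating this spread is itself a loss. The two losses balance at $r=L^{-1/6}$.

A related balance gives the width $N^{1/3}$ of the wave packets used for transfer along spin chains [8]. Speed limits based on the flow of probability between sites appear in [9], [10]. We know of no earlier second-order estimate for the total variation cost.

### C. Framework and notations

The manifold $\Omega$ is smooth, compact, connected and without boundary, of dimension $d\ge1$. Unmarked norms are $L^2$ norms or the associated operator norms.

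**Assumption 1.** The real potentials $V$ and $W$ are such that

1. $V\in L^\infty(\Omega)$ and $V\ge0$;
2. $W\in C^2(\Omega)$, $\max W=1$ and $\min W=-1$;
3. the Hessian of $W$ is non-degenerate at each point where $W=\pm1$.

The sign of $V$ and the range of $W$ are normalizations, obtained by changing a global phase and rescaling $u$.

A *control* is a function $u:[0,T]\to\mathbf R$ of bounded variation, with $T$ arbitrary. We extend it by zero and write $TV(u)$ for its variation on $\mathbf R$, so that both end jumps are counted. The propagator of (1) from $0$ to $T$ is $\Upsilon^u$. The energy and the energy spread of a unit vector are

$$
E(\psi)=\int_\Omega|\nabla\psi|^2+V|\psi|^2,\qquad \sigma(\psi)=\|(H-E(\psi))\psi\|.
$$

Kato's estimate, which we recover in Section II-A, reads

$$
E(\Upsilon^u\psi_0)\le E(\psi_0)+TV(u). \tag{2}
$$

### D. Main results

*1) General systems.* Estimate (2) can be improved as follows.

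**Proposition 1.** *Under Assumption 1, there are $c,C>0$, depending only on $(\Omega,V,W)$, with the following property. Let $\psi_0\in H^2(\Omega)$ be a unit vector, let $L>0$, and set $K=E(\psi_0)+L$. If $K\ge C$, $L\ge\sqrt K$ and $\sigma(\psi_0)\le cK$, then every control with $TV(u)\le L$ satisfies*

$$
E(\Upsilon^u\psi_0)\le E(\psi_0)+L-c\,\frac{LK}{\big(\sigma(\psi_0)+(LK)^{1/3}\big)^2}. \tag{3}
$$

For an eigenfunction, the correction is $c(LK)^{1/3}$. For any fixed $\psi_0\in H^2(\Omega)$ and large $L$, (3) gives $E(\Upsilon^u\psi_0)\le L-\frac c2L^{2/3}$.

The order of the correction is attained on every manifold, if the initial state may depend on $L$.

**Proposition 2.** *Suppose that Assumption 1 holds and that $V,W$ are smooth. There is $C>0$ such that, for large $L$ and every $w\in[L^{2/3},L^{3/4}]$, there are a unit vector $\psi_0$ and a control $u$ with $TV(u)=L$, $E(\psi_0)\le L$, $\sigma(\psi_0)\le Cw$ and*

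$$
E(\Upsilon^u\psi_0)\ge E(\psi_0)+L-CL^2/w^2 .
$$

*2) The planar rotor.* This is the bounded example of [1]. Here $\Omega=\mathbf R/2\pi\mathbf Z$, $V=0$ and $W=\cos\theta$, and (1) is restricted to odd functions. These have the Hilbert basis $\phi_n=\pi^{-1/2}\sin n\theta$, $n\ge1$, with

$$
H\phi_n=n^2\phi_n,\qquad W\phi_n=\tfrac12(\phi_{n-1}+\phi_{n+1}),\qquad\phi_0=0 .
$$

The cost of a transition is

$$
\mathcal C(j,k)=\sup_{\varepsilon>0}\ \inf\{TV(u):\|\Upsilon^u\phi_j-\phi_k\|<\varepsilon\}.
$$

**Proposition 3.** *There are absolute constants $c,C,k_0>0$ such that, for $1\le j<k$ and $k\ge k_0$,*

$$
c\ \le\ \frac{\mathcal C(j,k)-(k^2-j^2)}{(k^4-j^4)^{1/3}}\ \le\ (9\pi^2)^{1/3}+\frac{C}{(k-j)^{2/3}} .
$$

*The upper bound holds for all $j<k$ and is achieved with controls of arbitrarily small amplitude.*

Take $j=1$, and let $k$ be the largest level that the upper bound allows within a budget $L$. Together with Proposition 1, this gives for the rotor

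$$
\sup_{TV(u)\le L}E(\Upsilon^u\phi_1)=L-\Theta(L^{2/3})\qquad(L\to\infty).
$$

### E. Content of the paper

Proposition 1 is proved in Section II. Section III reduces the control of the rotor to an inequality on populations. Section IV contains the constructions that prove Propositions 3 and 2.

## II. SECOND-ORDER ENERGY ESTIMATES

Throughout this section, Assumption 1 holds, $TV(u)\le L$, and constants depend only on $(\Omega,V,W)$. We write $E_0=E(\psi_0)$, $\sigma_0=\sigma(\psi_0)$ and $K=E_0+L$.

### A. The deficit in Kato's estimate

Every control is an $L^1$ limit of step functions with no larger variation. The propagators then converge in norm, and $E$ is lower semicontinuous. It is therefore enough to consider step functions.

We parametrize such a control by its accumulated variation $s$, traversing each jump at unit speed. If $TV(u)<L$, we add an excursion up and down of zero duration. This gives a piecewise affine function $v:[0,L]\to\mathbf R$ with

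$$
v'=\pm1,\qquad v(0)=v(L)=0,\qquad |v(s)|\le\min(s,L-s).
$$

The state $\psi(s)\in H^2(\Omega)$ is constant in $s$ except at finitely many points. At these points it is multiplied by a unitary of the form $e^{-\mathrm i\tau(H+v(s)W)}$. Define

$$
\kappa_s=E_0+s-v(s)W,\qquad X(s)=\Delta+\kappa_s-V,\qquad P(s)=X'(s)=1-v'(s)W .
$$

Then $\kappa_s\le K$ and $P(s)\ge0$.

Since $X(s)=E_0+s-(H+v(s)W)$, the jumps of $\psi$ preserve the expectation of any function of $X(s)$. In particular,

$$
\ell:=E_0+L-E(\Upsilon^u\psi_0)=\int_0^L\langle\psi(s),P(s)\psi(s)\rangle\,ds. \tag{4}
$$

This proves (2). We call $\ell$ the *deficit*.

### B. Concentration in energy

A small deficit forces the energy to remain close to $E_0+s$. For $R>0$, set $G=(X(s)-\mathrm iR)^{-1}$ and

$$
\gamma(s)=R\,\Im\langle\psi(s),G\psi(s)\rangle=\Big\langle\psi(s),\frac{R^2}{X(s)^2+R^2}\psi(s)\Big\rangle .
$$

**Lemma 4.** *There is a constant $C_1$ such that, for $0<R\le K$ and $0\le s\le L$,*

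$$
\gamma(s)\ge1-\frac{\sigma_0^2}{R^2}-\frac{2\ell}{R}-C_1\frac{LK}{R^3}.
$$

*Proof.* Let $g=Gf$ with $\|f\|=1$. Then $\|g\|\le1/R$ and

$$
\|\nabla g\|^2=\int(\kappa_s-V)|g|^2-\Re\langle g,f\rangle\le\frac K{R^2}+\frac1R\le\frac{2K}{R^2}.
$$

The same bounds hold for $g_*=G^*f_*$ with $\|f_*\|=1$.

A nonnegative $C^2$ function has a Lipschitz square root. Hence $Q=\sqrt{P(s)}$, which is one of the two functions $\sqrt{1\mp W}$, is Lipschitz. Integration by parts gives

$$
\langle f_*,[Q,G]f\rangle=\langle\Delta g_*,Qg\rangle-\langle Qg_*,\Delta g\rangle=\int\nabla Q\cdot(\overline{g_*}\,\nabla g-g\,\nabla\overline{g_*}).
$$

Thus $\|[Q,G]\|\le C\sqrt K/R^2$. It follows that $\|QG\psi\|$ and $\|QG^*\psi\|$ are both at most $\|Q\psi\|/R+C\sqrt K/R^2$.

The function $\gamma$ is continuous and piecewise $C^1$. Since $G'=-GPG$,

$$
|\gamma'|\le R\,\|QG^*\psi\|\,\|QG\psi\|\le\frac2R\langle\psi,P\psi\rangle+C_1\frac K{R^3}.
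$$

Finally, $\gamma(0)\ge1-\sigma_0^2/R^2$. Integrating and using (4) proves the lemma. ∎

### C. Non-concentration in space

A fast particle with well-defined energy cannot be localized near a point. Estimates of this kind are known for eigenfunctions [11]. We prove the version we need with a Morawetz multiplier.

**Lemma 5.** *Fix $x_0\in\Omega$ and $C_0>0$. Let $1\le R\le K$, and let $\kappa\in C^1(\Omega)$ satisfy $K/2\le\kappa\le K$ and $|\nabla\kappa|\le C_0K$. Let $\varphi\in H^2(\Omega)$ satisfy $\|\varphi\|\le1$ and $\|(\Delta+\kappa)\varphi\|\le3R$. Then, for $0<r\le r_0$,*

$$
\int_{B(x_0,r)}|\varphi|^2\le C\Big(\frac{rR}{\sqrt K}+r+\frac RK+\frac1{Kr^2}\Big),
$$

*where $r_0$ and $C$ depend only on $\Omega$, $x_0$ and $C_0$.*

*Proof.* Put $F=-(\Delta+\kappa)\varphi$. Pairing with $\varphi$ gives $\|\nabla\varphi\|^2\le K+3R\le4K$. For smooth real $b$, integration by parts gives

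$$
\Re\langle F,2\nabla b\cdot\nabla\varphi+(\Delta b)\varphi\rangle=2\int\operatorname{Hess}b\,(\nabla\varphi,\nabla\overline\varphi)+\int\Big(\nabla b\cdot\nabla\kappa-\tfrac12\Delta^2b\Big)|\varphi|^2. \tag{5}
$$

Let $y_1,\dots,y_d\in C^\infty(\Omega)$ coincide with normal coordinates near $x_0$. Let $\beta$ be a smooth convex function such that $\beta''$ has compact support and $\beta''\ge1$ on $[-2,2]$. Take $b=r\sum_i\beta(y_i/r)$. Then

$$
|\nabla b|\le C,\qquad|\Delta b|\le C/r,\qquad|\Delta^2b|\le C/r^3,
$$

and, as quadratic forms,

$$
\operatorname{Hess}b=\sum_i\Big(\frac{\beta''(y_i/r)}r\,dy_i\otimes dy_i+\beta'(y_i/r)\operatorname{Hess}y_i\Big)\ge\frac1{2r}\mathbf 1_{B(x_0,2r)}-C .
$$

Therefore (5) implies

$$
\int_{B(x_0,2r)}|\nabla\varphi|^2\le C\big(rR\sqrt K+R+rK+r^{-2}\big).
$$

Choose a cutoff $0\le\chi\le1$, supported in $B(x_0,2r)$ and equal to $1$ on $B(x_0,r)$, with $|\Delta\chi|\le C/r^2$. Pairing $F$ with $\chi\varphi$ gives

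$$
\int\chi\kappa|\varphi|^2=\int\chi|\nabla\varphi|^2-\frac12\int(\Delta\chi)|\varphi|^2-\Re\langle F,\chi\varphi\rangle .
$$

The right side is at most $C(rR\sqrt K+R+rK+r^{-2})$. Since $\kappa\ge K/2$, the lemma follows. ∎

### D. Proof of Proposition 1

Set $w=\sigma_0+(LK)^{1/3}$. We must show that $\ell\ge cLK/w^2$. Since $LK/w^2\le(LK)^{1/3}\le w$, we may assume that $\ell\le w$.

Fix $\Lambda\ge1$ with $\Lambda^{-2}+2\Lambda^{-1}+C_1\Lambda^{-3}\le1/2$. For a small constant $\delta\in(0,1)$, chosen below, put

$$
R=\Lambda w,\qquad r=\delta\sqrt K/R .
$$

The hypothesis $L\ge\sqrt K$ gives $R\ge\sqrt K$, and hence $r\le\delta$. Also $R/K\le\Lambda(\sigma_0/K+K^{-1/3})$. Once $\delta$ is fixed, we can therefore choose the constants in the hypotheses of Proposition 1 so that

$$
1+\|V\|_\infty\le R\le\delta^2K .
$$

Lemma 4 then gives $\gamma(s)\ge1/2$ for all $s$.

Let $s\in[3L/4,L]$ be a point at which $v'$ exists. Then $|v(s)|\le L/4$, so that $K/2\le\kappa_s\le K$ and $|\nabla\kappa_s|\le K\|\nabla W\|_\infty$. The function $\varphi=RG\psi(s)$ satisfies $\|\varphi\|\le1$ and

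$$
\|(\Delta+\kappa_s)\varphi\|=\|R\psi(s)+\mathrm iR\varphi+V\varphi\|\le3R .
$$

Let $\mathcal B$ be the union of the balls of radius $r$ centered at the finitely many points where $W=\pm1$. Lemma 5 gives $\int_{\mathcal B}|\varphi|^2\le C\delta$, with $C$ independent of $\delta$. We fix $\delta$ so small that this is at most $1/16$, and that $P(s)\ge c_1r^2$ outside $\mathcal B$ for a constant $c_1>0$. The second property follows from the non-degeneracy of the extrema.

Splitting the scalar product between $\mathcal B$ and its complement, we obtain

$$
\frac12\le\gamma(s)\le|\langle\psi(s),\varphi\rangle|\le\frac14+\Big(\frac{\langle\psi(s),P(s)\psi(s)\rangle}{c_1r^2}\Big)^{1/2}.
$$

Hence $\langle\psi(s),P(s)\psi(s)\rangle\ge c_1r^2/16$ for almost every $s\in[3L/4,L]$. By (4),

$$
\ell\ge\frac{c_1Lr^2}{64}=\frac{c_1\delta^2}{64\Lambda^2}\,\frac{LK}{w^2}.\qquad∎
$$

## III. CONTROL LAWS FOR THE PLANAR ROTOR

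In this section all operators act on odd functions. Fix an arbitrary amplitude bound $\eta>0$. We say that a unitary operator *costs at most $S$* if it is a strong limit of propagators $\Upsilon^{u_m}$, where the $u_m$ are step functions with $|u_m|\le\eta$ and $\limsup TV(u_m)\le S$.

Costs are subadditive under products, by concatenation. A bound on the cost passes to strong limits, by a diagonal argument.

### A. Changing phases at no cost

The eigenvalues $n^2$ are highly resonant. As in [5], we remove the resonances with a small constant control. By analytic perturbation theory [12], $H+uW$ has, for each $n$ and small $u$, a simple eigenvalue $\lambda_n(u)$ with $\lambda_n(0)=n^2$. This eigenvalue and its eigenvector are analytic in $u$.

**Lemma 6.** *The germs of $\lambda_1,\lambda_2,\dots$ at $u=0$ are linearly independent over $\mathbf Q$.*

*Proof.* Fix $n$ and write $\lambda_n(u)=n^2+\sum_{i\ge1}c_iu^i$. Write the eigenvector as $\sum_{i,m}x_{i,m}u^i\phi_m$, normalized so that its $\phi_n$ component is $1$, and put $x_{i,0}=0$. Then $x_{0,m}=\delta_{mn}$ and, for $i\ge1$ and $m\ne n$, $m\ge1$,

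$$
c_i=\tfrac12(x_{i-1,n-1}+x_{i-1,n+1}),
$$

$$
(n^2-m^2)\,x_{i,m}=\tfrac12(x_{i-1,m-1}+x_{i-1,m+1})-\sum_{l=1}^ic_l\,x_{i-l,m}.
$$

All these numbers are rational, and $x_{i,m}=0$ for $|m-n|>i$.

Give $c_i$ the weight $i$ and $x_{i,m}$ the weight $i+|m-n|$. In the equation for $x_{i,m}$, all factors of nonzero terms on the right have smaller weight than $x_{i,m}$, with one exception. The exception is $x_{i-1,m'}$, where $m'$ is the neighbor of $m$ farther from $n$, and it has the same weight.

Let $N\ge n$, and let $p=2N+q$ be a prime with $q\ge1$. A nonzero $x_{i,m}$ of weight at most $2q$ has $|m-n|\le q$, and equality forces $i=q$. Among the divisors $n^2-m^2=(n-m)(n+m)$ with $0<|m-n|\le q$, the only multiple of $p$ occurs for $(n,m)=(N,N+q)$. It is not a multiple of $p^2$.

By induction on $i$, all quantities of weight at most $2q$ therefore have denominators prime to $p$, except possibly, when $n=N$, those in the list

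$$
x_{q,N+q},\ \ x_{q+1,N+q-1},\ \dots,\ x_{2q-1,N+1},\ \ c_{2q}.
$$

The first of these equals $2^{-q}\prod_{l=1}^q(N^2-(N+l)^2)^{-1}$, which has $p$-adic valuation $-1$. Each subsequent one is a $p$-adic unit times its predecessor, plus a number with denominator prime to $p$. So the coefficient of $u^{2q}$ in $\lambda_n$ has valuation $-1$ for $n=N$, and nonnegative valuation for $n<N$.

Suppose now that $\sum_{n\le N}m_n\lambda_n\equiv0$, with integers $m_n$ and $m_N\neq0$. Choosing a prime $p>2N$ that does not divide $m_N$ gives a contradiction. ∎

**Lemma 7.** *Every unitary operator $D$ that is diagonal in the basis $(\phi_n)$ has cost zero.*

*Proof.* Fix $N$. By Lemma 6 and analyticity, the numbers $\lambda_1(u),\dots,\lambda_N(u)$ are rationally independent for all but countably many small $u$. For such $u$, Kronecker's theorem provides $t>0$ for which the numbers $e^{-\mathrm it\lambda_n(u)}$, $n\le N$, are arbitrarily close to the first $N$ entries of $D$.

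The constant control $u$ on $[0,t]$ has variation $2|u|$, and the corresponding eigenvectors tend to $\phi_n$ as $u\to0$. Let $u\to0$, and then $N\to\infty$. ∎

### B. From populations to controls

The next lemma uses a convexification argument in the spirit of [5], [6]. It is essential here that no constant factor is lost.

**Lemma 8.** *Let $M_j,\dots,M_{k-1}$ be nondecreasing $C^2$ functions on $\mathbf R$, equal to $0$ for $s\le0$ and to $1$ for $s\ge S$. Set $M_{j-1}=1$, $M_k=0$ and $p_n=M_{n-1}-M_n$. Suppose that $p_n\ge0$ for $j\le n\le k$ and that*

$$
(2n+1)\,M_n'\le\sqrt{p_np_{n+1}}\qquad(j\le n<k). \tag{6}
$$

*Then some unitary operator of cost at most $S$ maps $\phi_j$ to $\phi_k$.*

*Proof.* For a sequence $z=(z_n)_{n\ge1}$ in $[-1,1]$, let $\Gamma_z$ be the bounded skew-adjoint tridiagonal operator whose only nonzero entries are

$$
(\Gamma_z)_{n+1,n}=-(\Gamma_z)_{n,n+1}=\frac{z_n}{2(2n+1)}.
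$$

Write $\Gamma$ for the case $z\equiv1$. The gaps $(n+1)^2-n^2$ are odd, so the Dyson expansion gives, in operator norm,

$$
U(t):=e^{\mathrm i\pi H}e^{-\mathrm i\pi(H+tW/2)}=1-\frac{\mathrm it}2\int_0^\pi e^{\mathrm i\tau H}We^{-\mathrm i\tau H}d\tau+O(t^2)=1+t\Gamma+O(t^2).
$$

For small $t>0$, the operator $U(t)$ costs at most $t$. Indeed, it consists of one pulse of height $t/2$ and a diagonal unitary.

A finitely supported $z$ is a finite convex combination of sequences of signs. If $z$ is a sequence of signs, then $\Gamma_z=D\Gamma D$ for a diagonal matrix $D$ with entries $\pm1$. Thus, for finitely supported $z$, we can write $\Gamma_z=\sum_i\mu_iD_i\Gamma D_i$ with $\mu_i\ge0$ and $\sum_i\mu_i=1$. Consequently,

$$
e^{t\Gamma_z}=\lim_{m\to\infty}\Big(\prod_iD_i\,U(t\mu_i/m)\,D_i\Big)^m
$$

in norm. By Lemma 7, $e^{t\Gamma_z}$ costs at most $t$.

Now let $z(s)$ be measurable and supported in $j\le n<k$. Approximating it in $L^1$ by step functions shows that the propagator of $a'=\Gamma_{z(s)}a$ over $[0,S]$ costs at most $S$.

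For $j\le n<k$, choose $z_n=(2n+1)M_n'/\sqrt{p_np_{n+1}}$ where the denominator is nonzero, and $z_n=0$ elsewhere. By (6), $z_n\in[0,1]$. Put $a_n=\sqrt{p_n}$ for $j\le n\le k$, and $a_n=0$ otherwise. These functions are Lipschitz, since each $p_n$ is nonnegative with bounded second derivative.

Where $p_n>0$, the identity $p_n'=M_{n-1}'-M_n'$ becomes

$$
a_n'=\frac{z_{n-1}\,a_{n-1}}{2(2n-1)}-\frac{z_n\,a_{n+1}}{2(2n+1)}.
$$

On the set where $a_n=0$, both sides vanish almost everywhere. Hence $a=\sum_n a_n\phi_n$ solves $a'=\Gamma_{z(s)}a$, with $a(0)=\phi_j$ and $a(S)=\phi_k$. ∎

## IV. EXAMPLES

### A. The planar rotor: proof of Proposition 3

*1) Lower bound.* Let $L>\mathcal C(j,k)$. Controls with $TV(u)\le L$ bring $\phi_j$ arbitrarily close to $\phi_k$. Since $H\ge0$, the supremum of their final energies is at least $k^2$.

By (2), $L\ge k^2-j^2\ge2j+1$. Hence $K=j^2+L$ satisfies $K\ge k^2$ and $K\le L^2$. For $k\ge k_0$, Proposition 1 applies on the circle with $\sigma(\phi_j)=0$, and gives

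$$
k^2\le j^2+L-c(LK)^{1/3}.
$$

Since $LK\ge(k^2-j^2)k^2\ge(k^4-j^4)/2$, the lower bound follows.

*2) A travelling profile.* Let $\alpha(x)=\sin^2x$ on $[0,\pi]$, and $\alpha(x)=0$ elsewhere.

**Lemma 9.** *For $0<\vartheta\le\pi/2$ and every real $x$,*

$$
\Big(\int_{x-\vartheta}^x\alpha^2\int_x^{x+\vartheta}\alpha^2\Big)^{1/2}\ge\frac{\sin2\vartheta}2\,\alpha(x)^2 .
$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to show that

$$
J(x)=\int_{x-\vartheta}^x\alpha(y)\alpha(y+\vartheta)\,dy-\frac{\sin2\vartheta}2\,\alpha(x)^2
$$

is nonnegative. We have $J(x)=0$ for $x\le0$, and $J(\pi-x)=J(x)$. For $0\le x\le\pi/2$, the identity $\sin^2(x+\vartheta)-\sin^2(x-\vartheta)=\sin2x\sin2\vartheta$ gives

$$
J'(x)=\alpha(x)\big(\sin^2(x-\vartheta)-\alpha(x-\vartheta)\big)\ge0 .\qquad∎
$$

*3) Upper bound.* Let $w\ge4\pi k$ and define

$$
\vartheta_n=\frac12\arcsin\frac{2\pi(2n+1)}w\quad(j\le n<k),\qquad s_j=0,\qquad s_n=s_{n-1}+\frac w\pi\vartheta_n\quad(j<n<k).
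$$

Put $\Phi(x)=\frac8{3\pi}\int_{-\infty}^x\alpha^2$. This function is nondecreasing, equal to $0$ for $x\le0$ and to $1$ for $x\ge\pi$. We apply Lemma 8 with

$$
M_n(s)=\Phi\big(\pi(s-s_n)/w\big),\qquad S=s_{k-1}+w .
$$

Fix $j\le n<k$ and write $x=\pi(s-s_n)/w$. The $\vartheta_n$ increase with $n$, and $M_{j-1}=1$, $M_k=0$. Therefore

$$
p_n\ge\Phi(x+\vartheta_n)-\Phi(x),\qquad p_{n+1}\ge\Phi(x)-\Phi(x-\vartheta_n).
$$

Lemma 9 now gives

$$
\sqrt{p_np_{n+1}}\ge\frac{\sin2\vartheta_n}2\,\Phi'(x)=\frac{\pi(2n+1)}w\,\Phi'(x)=(2n+1)M_n'(s),
$$

which is (6). We conclude that, with controls bounded by any prescribed $\eta>0$,

$$
\mathcal C(j,k)\le w+\frac w{2\pi}\sum_{n=j+1}^{k-1}\arcsin\frac{2\pi(2n+1)}w. \tag{7}
$$

We have $\arcsin y\le y+y^3/6+y^5$ on $[0,1]$, and $(2n+1)^3\le2\big((n+1)^4-n^4\big)$. Hence (7) yields

$$
\mathcal C(j,k)-(k^2-j^2)\le w+\frac{4\pi^2(k^4-j^4)}{3w^2}\Big(1+\frac{Ck^2}{w^2}\Big). \tag{8}
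$$

Take $w=\max(w_*,4\pi k)$, where $w_*^3=\frac{8\pi^2}3(k^4-j^4)$. Note that $w_*\ge k(k-j)^{1/3}$.

If $w=w_*$, the right side of (8) is at most $\frac32w_*+Cw_*(k-j)^{-2/3}$. Otherwise $k-j\le(4\pi)^3$ and $w\le4\pi w_*$, so the same bound holds with a larger $C$. Since $\frac32w_*=\big(9\pi^2(k^4-j^4)\big)^{1/3}$, Proposition 3 is proved. ∎

### B. A single pulse on any manifold: proof of Proposition 2

Set $h=\sqrt{2/L}$ and $r=\sqrt L/w$, so that $h^{1/2}\lesssim r\lesssim h^{1/3}$. Choose points $x_\pm$ with $W(x_\pm)=\pm1$.

By the Maupertuis principle, a minimizing geodesic from $x_+$ to $x_-$ for the metric conformally rescaled by $2-W$ is, after reparametrization, a trajectory of the Hamiltonian $|\xi|^2+W(x)$ at energy $2$. Let $\tau$ be its duration and $(x_+,\xi_+)$ its initial point. Then $|\xi_+|=1$.

Take normal coordinates $(x_1,x')$ at $x_+$ in which $\xi_+=dx_1$. Let $\chi$ be a fixed cutoff equal to $1$ near $x_+$, and let $\psi_0$ be the normalization of

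$$
\chi(x)\exp\Big(\frac{\mathrm ix_1}h-\frac{x_1^2}{2r^2}-\frac{|x'|^2}{2h}\Big).
$$

The metric is Euclidean up to $O(|x|^2)$, so direct differentiation gives $\|(-h^2\Delta-1)\psi_0\|\le C(h/r+r^2+h)\le Ch/r$. Thus $\|(H-h^{-2})\psi_0\|\le Cw$. It follows that $\sigma(\psi_0)\le Cw$ and $E(\psi_0)=L/2+O(w)\le L$.

Apply the control $u=L/2=h^{-2}$ on $[0,h\tau]$. Its total variation is $L$, and

$$
\psi_1=\Upsilon^u\psi_0=e^{-\mathrm i\tau(-h^2\Delta+W+h^2V)/h}\psi_0 .
$$

By (4), the deficit is

$$
\frac L2\Big(\langle\psi_0,(1-W)\psi_0\rangle+\langle\psi_1,(1+W)\psi_1\rangle\Big).
$$

The first expectation is $O(r^2)$.

The state $\psi_0$ is microlocalized at $(x_+,\xi_+)$. By Egorov's theorem [13], the second expectation equals $\langle\psi_0,\operatorname{Op}_h(b)\psi_0\rangle+O(h)$. Here $b$ is a fixed compactly supported symbol which, near $(x_+,\xi_+)$, equals $1+W$ evaluated along the Hamiltonian flow at time $\tau$. Both $b$ and its differential vanish at $(x_+,\xi_+)$.

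The Wigner function of the Gaussian above is centered at this point and has variance $O(r^2+h^2/r^2+h)=O(r^2)$. So the second expectation is also $O(r^2)$, and the deficit is $O(Lr^2)=O(L^2/w^2)$. ∎

## V. CONCLUSIONS

### A. Contribution

For couplings with non-degenerate global extrema on a closed manifold, Kato's bound on the energy reached from a fixed $H^2$ state can be lowered by a multiple of $L^{2/3}$. The rotor of [1] shows that no larger power can be subtracted in general. For that system, the cost of reaching the $N$-th level from the first is $N^2+\Theta(N^{4/3})$. Neither large amplitudes nor long durations can remove the second term.

### B. Perspectives

We have not shown that $(\mathcal C(1,N)-N^2)/N^{4/3}$ converges, and we do not claim that the constant $(9\pi^2)^{1/3}$ is optimal. Sharpness from a fixed initial state is proved only for the rotor. The controls of Section III rely on Kronecker's theorem, so we give no bound on their duration. It would be interesting to find the second term when the duration is prescribed, or when the extrema of $W$ are degenerate.
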